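# Evaluation Complexity of Convex Minimization over Nonconvex Discrete Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many function evaluations are needed to minimize a convex function over a known set $X\subset\mathbb Z^n$ of diameter at most $K$, when $X$ need not contain all integer points of its convex hull. For every fixed $n\ge2$, the worst-case number is $K^{n(n-1)/(n+1)+o(1)}$. The lower bound holds on the strictly pathwise connected domains of the discrete filled function method, even for randomized methods that may request values and subgradients anywhere in $\mathbb R^n$. The upper bound holds for every finite $X$ and is attained by a deterministic algorithm that only compares values at feasible points. Only evaluations are counted, and the constant in the upper bound is not explicit.

**Keywords:** nonlinear integer programming, discrete global optimization, discrete filled function method, derivative-free optimization, oracle complexity

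## 1. Introduction

Many discrete optimization problems have explicit constraints and an objective that is expensive to compute and defined only at feasible points. The number of objective evaluations is then the natural measure of cost. Some methods for such problems move from one local minimizer to a better one, while others use convexity to prove optimality.

The filled function method of Ge [5] is of the first kind. Ng, Zhang, Li and Tian [8] developed a discrete version for *strictly pathwise connected domains*, a class that includes sets defined by nonconvex constraints. Their algorithm needs no gradients and evaluates the objective only at feasible points. In fixed dimension, an unsuccessful global search from their $2n$ initial points costs $O(K)$ evaluations for each choice of parameters, where $K$ is the diameter of the domain. The algorithm stops without a proof of optimality, and its authors suggest adding reliable stopping conditions. This raises the question of what such a guarantee must cost on their domains, even for a convex objective.

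For methods of the second kind, the known results depend on the domain and on the information available. When all integer points of a ball may be queried, Veselov et al. [11] minimize with $O(\log K)$ comparisons in fixed dimension. For general domains, Basu and Oertel [4] use cuts through centerpoints. Combined with Andrews' bound [1] on the number of vertices of a lattice polytope, their approach leads to the exponent

$$\alpha_n=\frac{n(n-1)}{n+1},$$

but every cut needs a subgradient. Larson et al. [6] study the model used here: an arbitrary finite domain, a convex objective, and evaluations at feasible points only. Their algorithm is exact, but its only worst-case guarantee is complete enumeration. The best earlier bound that we know for this model is the elementary $O(K^{n-1}\log K)$, obtained by a binary search on every line parallel to one axis.

We determine the exponent in this model for every fixed $n\ge2$. On some strictly pathwise connected domains, $\Omega(K^{\alpha_n})$ evaluations are needed to improve a strict local minimizer or to certify that it is global (Theorem 10). Conversely, for every $\varepsilon>0$, $O(K^{\alpha_n+\varepsilon})$ feasible evaluations suffice on any known domain (Theorem 9). The exponents for $n=2,3,4$ are $2/3$, $3/2$ and $12/5$.

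The lower bound combines a theorem of Bárány and Larman [2] with the standard device of hiding a minimizer at a vertex (see, e.g., [3]). Most of the work goes into showing that its exponent is sharp. A subgradient excludes a half-space, whereas function values exclude only cones [6, 11]. The points that escape all these cones need not be in convex position, so Andrews' bound does not apply to them. We prove that they can nevertheless be covered as efficiently as a convex hypersurface, up to an arbitrarily small loss in the exponent. We measure such covers as Oberlin [9] does, and we use Minty's parametrization [7] of monotone sets. The idea of iterating a covering statement under affine rescaling was used by Pham and Zakharov [10] for sets in nearly convex position.

Section 2 gives the assumptions and definitions. Section 3 proves the covering theorem, and Section 4 turns it into an algorithm. Section 5 constructs the worst-case problems, and Section 6 concludes.

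## 2. Preliminaries

We study the problem

$$(P)\qquad \min_{x\in X\subset\mathbb Z^n} f(x)$$

under two assumptions.

*Assumption 1.* $X$ is a known nonempty finite set of Euclidean diameter at most $K$, where $K\ge1$.

*Assumption 2.* $f:X\to\mathbb R$ is convex. That is, $f(x)\le\sum_i\lambda_if(x^{(i)})$ whenever $x\in X$ is a convex combination $\sum_i\lambda_ix^{(i)}$ of points of $X$.

The cost of a method is its number of evaluations of $f$. All other computation is free.

*Definition 1* ([8]). A STRICT DISCRETE PATH is a sequence of integer points in which consecutive points are at distance one and the distance from the first point increases strictly. The set $X$ is a STRICTLY PATHWISE CONNECTED DOMAIN if any two of its points are joined by such a path in $X$. A point of $X$ is a STRICT LOCAL MINIMIZER if $f$ is larger at all points of $X$ at distance one from it.

*Example 1.* Let $X$ be a set of integer points in a box, and suppose that $X$ is closed under increasing a coordinate within the box. To go from $x$ to $y$, first raise the coordinates with $x_i<y_i$ and then lower those with $x_i>y_i$. This is a strict path in $X$, so $X$ is strictly pathwise connected.

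*Definition 2.* Let $Y\subset\mathbb Z^n$ be nonempty and finite, with affine hull of dimension $j$. Its NORMALIZED VOLUME $\operatorname{Vol}(Y)$ is $j!$ times the $j$-dimensional volume of $\operatorname{conv}Y$, in units where the integer lattice of the affine hull has determinant one. A single point has normalized volume one.

The normalized volume is a positive integer. Adding an integer point inside the affine hull cannot decrease it. Adding one outside the affine hull multiplies it by a positive integer, the lattice height of the resulting pyramid. Since $X$ lies in a lattice cube of side at most $K$, we obtain

$$\operatorname{Vol}(Y')\le\operatorname{Vol}(Y)\le n!\,K^n\qquad\text{for }\emptyset\ne Y'\subset Y\subset X.\tag{1}$$

*Definition 3.* Let real values $f(p)$ be given on a finite set $E\subset\mathbb R^n$, and put $L(p)=\{q\in E:f(q)\le f(p)\}$. A point $y$ is EXCLUDED by $E$ if

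$$p\in\operatorname{int}\operatorname{conv}(L(p)\cup\{y\})\qquad\text{for some }p\in E.\tag{2}$$

Here and below, int is the topological interior.

*Definition 4* (cf. [9]). Let $\gamma>0$. A subset of $\mathbb R^n$ is $\gamma$-NULL if, for every $\varepsilon>0$, it can be covered by countably many bounded convex sets $C_i$ with $\sum_i\operatorname{vol}(C_i)^\gamma<\varepsilon$.

The covering sets may be taken open. Hyperplanes are $\gamma$-null, and the property is preserved by subsets, countable unions and affine bijections.

The next definition describes the limit of the points that are not excluded, as $E$ becomes dense.

*Definition 5.* A bounded set $Z\subset\mathbb R^n$ is UNRESOLVED if each $p\in Z$ can be assigned a compact convex set $P_p\ni p$ such that, for all $p,q\in Z$:

(U1) $P_p\subset P_q$ or $P_q\subset P_p$;

(U2) $p\notin\operatorname{int}\operatorname{conv}(P_p\cup\{q\})$.

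We write $p\preceq q$ when $P_p\subset P_q$.

## 3. Unresolved sets and their properties

Throughout this section, $n\ge1$ and $\gamma>(n-1)/(n+1)$ are fixed, and "null" means $\gamma$-null. Put

$$\eta=(n+1)\gamma-(n-1)>0.$$

Let $Z$ be an unresolved set. For $p\in Z$, let $N_p$ be the closed convex cone of affine functions that vanish at $p$ and are nonpositive on $P_p$. By (U2) and the supporting hyperplane theorem,

$$\text{for all }p,q\in Z,\text{ some nonzero }g\in N_p\text{ satisfies }g(q)\le0.\tag{3}$$

We divide $Z$ into three parts and show in turn that each is null.

### 3.1. Points with a single supporting hyperplane form a null set

**Lemma 1.** *Write points of $\mathbb R^n$ as $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Suppose that each point $p$ of a set $Y$ carries an affine function*

$$A_p(x)=s-s_p-g_p\cdot(y-y_p),\qquad\text{with }\|y_p\|,\|g_p\|\le R.$$

*Let $0<h\le1$, and suppose that*

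$$A_p(q)\le h+\|y_q-y_p\|^2\qquad\text{for all }p,q\in Y.\tag{4}$$

*Then $Y$ can be divided into $O(h^{-(n-1)/2})$ groups such that any $p,q$ in one group satisfy*

$$\|y_p-y_q\|\le\sqrt h/8,\qquad\|g_p-g_q\|\le\sqrt h/8,\qquad|A_p(q)|\le h/8.\tag{5}$$

*The implied constant depends only on $n$ and $R$. If (4) holds with $h=0$, then $Y$ is null.*

**Proof:** Write $\Delta y=y_q-y_p$ and $\Delta g=g_q-g_p$. By (4),

$$\Delta g\cdot\Delta y=A_p(q)+A_q(p)\le2h+2\|\Delta y\|^2.$$

Divide the range of $3y_p-g_p$ into $O(h^{-(n-1)/2})$ sets of diameter at most $\sqrt h$, and divide $Y$ accordingly. Within one part,

$$3\|\Delta y\|^2\le\Delta g\cdot\Delta y+\sqrt h\,\|\Delta y\|\le2h+2\|\Delta y\|^2+\sqrt h\,\|\Delta y\|.$$

Hence $\|\Delta y\|\le2\sqrt h$ and $\|\Delta g\|\le7\sqrt h$. It follows that $A_p(q)\le5h$ and $A_p(q)=\Delta g\cdot\Delta y-A_q(p)\ge-19h$.

Fix a point $o$ in the part. Subdivide the part into $O(1)$ groups on which each of $y_p/\sqrt h$, $g_p/\sqrt h$ and $A_o(p)/h$ varies by at most $1/64$. Since

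$$A_p(q)=A_o(q)-A_o(p)-(g_p-g_o)\cdot\Delta y,$$

each group satisfies (5).

By (5), each group lies in a convex set of volume $O(h^{(n+1)/2})$. The $\gamma$th powers of these volumes sum to $O(h^{\eta/2})$. If (4) holds with $h=0$, we may let $h$ tend to zero. □

**Corollary 2.** *The points $p\in Z$ with $\operatorname{int}P_p=\emptyset$ or $\dim N_p=1$ form a null set.*

**Proof:** The sets $P_p$ with empty interior are nested. They therefore lie in the affine hull of one that has maximal dimension, and hence in a hyperplane.

If $\operatorname{int}P_p\ne\emptyset$, then $N_p$ contains no line. If also $\dim N_p=1$, then $N_p$ is a ray, and by (3) its generator is nonpositive on all of $Z$. Classify these points by the index and sign of a gradient component of largest absolute value. Take the corresponding signed coordinate as $s$ and rescale the generator. Each of the $2n$ classes then satisfies (4) with $h=0$. □

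### 3.2. Bent points form a null set

By (3), $N_p\neq\{0\}$. It remains to treat the set $Z'$ of points with $\operatorname{int}P_p\ne\emptyset$ and $\dim N_p\ge2$. Fix $\delta\in(0,1/16]$. Its value, which depends only on $n$ and $\gamma$, is chosen in Lemma 6.

**Lemma 3.** *For each $p\in Z'$ there are rational linear coordinates $x=(s,t,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and vectors $\xi_p,\zeta_p\in\mathbb R^{n-2}$ such that*

$$S_p(x)=s-s_p-\xi_p\cdot(w-w_p),\qquad T_p(x)=t-t_p-\zeta_p\cdot(w-w_p)$$

*belong to $N_p$ and the following hold.*

1. *If $\dim N_p=2$, there are $a_p,b_p\in(0,\delta)$ such that $A_p=S_p-a_pT_p$ and $B_p=T_p-b_pS_p$ belong to $N_p$, and*
$$\min\{A_p(q),B_p(q)\}\le0\qquad\text{for all }q\in Z.\tag{6}$$
2. *If $\dim N_p\ge3$, there is $v\ne0$ such that $S_p-v\cdot(w-w_p)$ belongs to $N_p$.*

**Proof:** Suppose that $\dim N_p=2$. Since $N_p$ is closed and contains no line, it is generated by two independent functions $g_1,g_2$. Choose two vectors along which $g_1$ has derivatives $(1,-\delta/2)$ and $g_2$ has derivatives $(-\delta/2,1)$. Perturb them slightly to rational vectors and complete them to a rational basis.

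In this basis, suitable positive multiples $A_p,B_p$ of $g_1,g_2$ have $(s,t)$-coefficients $(1,-a_p)$ and $(-b_p,1)$, with $a_p,b_p\in(0,\delta)$. The functions

$$S_p=\frac{A_p+a_pB_p}{1-a_pb_p},\qquad T_p=\frac{B_p+b_pA_p}{1-a_pb_p}$$

lie in $N_p$ and have the required form. Inequality (6) follows from (3).

If $\dim N_p\ge3$, take independent $g_1,g_2,g_3\in N_p$. Choose the two vectors as before, requiring in addition that $g_3$ have derivatives $(1,-\delta/2)$. Apply the construction to the pairs $(g_1,g_2)$ and $(g_3,g_2)$ in the same rational basis. This gives functions $S_p$ and $S_p'$ in $N_p$, both with $(s,t)$-coefficients $(1,0)$. They are distinct by independence, which proves part 2. □

There are only countably many rational coordinate systems. We may therefore fix one and consider only the points of $Z'$ assigned to it. For such a point, put $U_p=S_p+T_p$ and

$$H_p(v)=\max_{x\in P_p}\,[\,U_p(x)-v\cdot(w-w_p)\,],\qquad v\in\mathbb R^{n-2}.$$

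We call $p$ *bent* if $n\ge3$ and $\liminf_{v\to0}H_p(v)/\|v\|^3<\infty$. For the vector $v$ in part 2 of Lemma 3, we have $H_p(\lambda v)=0$ for $0\le\lambda\le1$. Thus every point with $\dim N_p\ge3$ is bent.

**Lemma 4.** *The bent points form a null set.*

**Proof:** After a countable subdivision, we may assume that there is one constant $c$ such that every point $p$ under consideration has $\|\xi_p\|,\|\zeta_p\|\le c$ and admits arbitrarily small $v\ne0$ with $H_p(v)\le c\|v\|^3$. Implied constants in this proof may depend on $n$, $c$ and a bound for the coordinates on $Z$.

For $\varphi=1,\frac12,\frac14,\dots$, let $Y_\varphi$ consist of the points that admit such a $v$ with $\varphi\le\|v\|<2\varphi$. We claim that $Y_\varphi$ is covered by $O(\varphi^{-2(n-1)})$ convex sets of volume $O(\varphi^{2(n+1)})$. The $\gamma$th powers of these volumes sum to $O(\varphi^{2\eta})$, which is summable over $\varphi$. Since every point lies in infinitely many $Y_\varphi$, the claim implies the lemma.

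Let $m=n-2$. For each $p\in Y_\varphi$, fix a vector $v$ as above. After dividing $Y_\varphi$ into $m$ parts, we may assume $|v_1|\ge\varphi/m$. For a vector in $\mathbb R^m$, a prime denotes its last $m-1$ components.

Given $p$, choose $\lambda\in[1/3,2/3]$ so that $\theta=\xi_p+\zeta_p+\lambda v$ has first component $\theta_1\in\frac{\varphi}{3m}\mathbb Z$. Choose $z\in\varphi^2\mathbb Z^{m-1}$ within $O(\varphi^2)$ of $w_p'-\varphi\theta'$, and define

$$\Phi(x)=s+t-\theta_1w_1-\frac{\|w'-z\|^2}{2\varphi}.$$

Give $p$ the label $(\theta_1,\,z,\,\lfloor\Phi(p)/\varphi^3\rfloor)$. The quantities $\theta_1$, $z$ and $\Phi(p)$ are bounded, so the number of labels is

$$O(\varphi^{-1}\cdot\varphi^{-2(m-1)}\cdot\varphi^{-3})=O(\varphi^{-2(n-1)}).$$

Let $q\preceq p$ have the same label, and hence the same function $\Phi$. Put $\Delta w=w_q-w_p$, and let $v,\lambda,\theta$ be the data of $p$. Since $(w_p'-z)/\varphi=\theta'+O(\varphi)$, expansion gives

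$$\Phi(q)-\Phi(p)=(1-\lambda)U_p(q)+\lambda\,[\,U_p(q)-v\cdot\Delta w\,]+\Big[O(\varphi\|\Delta w'\|)-\frac{\|\Delta w'\|^2}{2\varphi}\Big].$$

Because $q\in P_p$, the first term on the right is nonpositive and the second is at most $8c\varphi^3$. The third is also bounded above by $O(\varphi^3)$. The left side is at least $-\varphi^3$, so all three terms are $O(\varphi^3)$ in absolute value. Consequently,

$$U_p(q)=O(\varphi^3),\qquad v\cdot\Delta w=O(\varphi^3),\qquad\|\Delta w'\|=O(\varphi^2).$$

As $|v_1|\ge\varphi/m$, the last two estimates give $\|\Delta w\|=O(\varphi^2)$. Both $S_p(q)$ and $T_p(q)$ are nonpositive and their sum is $U_p(q)$, so each is $O(\varphi^3)$. Thus $q$ lies in a convex set of volume $O(\varphi^{6+2m})=O(\varphi^{2(n+1)})$ that depends only on $p$.

Every finite set of points with one label has a largest element for $\preceq$, so its convex hull has volume $O(\varphi^{2(n+1)})$. Taking the supremum over finite subsets gives the same bound for the convex hull of all points with that label. This proves the claim. □

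### 3.3. The remaining points form a null set

Every point that is not bent has $\dim N_p=2$, so part 1 of Lemma 3 applies to it.

**Lemma 5.** *The points that are not bent can be divided into countably many sets $Y$ on which $\xi_p,\zeta_p$ are bounded and, for all $p,q\in Y$ with $p\preceq q$,*

$$\|\xi_q-\xi_p\|\le\delta\,|S_q(p)|^{1/3},\qquad\|\zeta_q-\zeta_p\|\le\delta\,|T_q(p)|^{1/3}.\tag{7}$$

**Proof:** There is nothing to prove if $n=2$. Otherwise, each point that is not bent has a rational $r>0$ such that $H_p(v)\ge\delta^{-3}\|v\|^3$ whenever $\|v\|\le r$. Divide the points according to $r$, and then so that $\xi_p$ and $\zeta_p$ each vary by at most $r$.

Let $p\preceq q$ lie in one part. For $x\in P_p\subset P_q$,

$$U_p(x)-(\xi_q-\xi_p)\cdot(w-w_p)=S_q(x)-S_q(p)+T_p(x)\le|S_q(p)|.$$

Hence $\delta^{-3}\|\xi_q-\xi_p\|^3\le H_p(\xi_q-\xi_p)\le|S_q(p)|$. The second inequality follows by symmetry. □

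Fix one such set $Y$. We call $G\subset Y$ a *cell of size* $\varphi>0$ if

$$\|w_p-w_q\|\le\varphi^2,\qquad|S_p(q)|\le\varphi^3,\qquad|T_p(q)|\le\varphi^3\qquad\text{for all }p,q\in G.$$

A cell of size $\varphi$ lies in a convex set of volume $O(\varphi^{2(n+1)})$. The set $Y$ is itself a cell of some finite size.

**Lemma 6.** *If $\delta$ is sufficiently small in terms of $n$ and $\gamma$, then every cell $G$ of size $\varphi$ is the union of a null set and countably many cells whose sizes $\varphi_i$ satisfy*

$$\sum_i\varphi_i^{2(n+1)\gamma}\le\tfrac12\,\varphi^{2(n+1)\gamma}.$$

**Proof:** We proceed in four steps.

*Normalization.* Fix $o\in G$, and take $S_o/\varphi^3$, $T_o/\varphi^3$ and $(w-w_o)/\varphi^2$ as new coordinates. Divide all the functions $S_p,T_p,A_p,B_p$ by $\varphi^3$. They keep their form, with slopes $(\xi_p-\xi_o)/\varphi$ and $(\zeta_p-\zeta_o)/\varphi$ and with the same $a_p,b_p$. Conditions (6) and (7) are unchanged. We may therefore assume that $\varphi=1$ and, by (7), that

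$$|s_p|,\ |t_p|,\ \|w_p\|\le1,\qquad\|\xi_p\|,\ \|\zeta_p\|\le\delta\qquad\text{for }p\in G.$$

*The cell is thin.* For $p,q\in G$, the numbers $A_p(q)$ and $B_p(q)$ are within $2\delta$ of $s_q-s_p$ and $t_q-t_p$, respectively. If $p\preceq q$, then $A_q(p),B_q(p)\le0$, so both differences are at least $-2\delta$. By (6), one of them is at most $2\delta$. Hence every pair in $G$ satisfies

$$|s_p-s_q|\le2\delta\quad\text{or}\quad|t_p-t_q|\le2\delta.$$

Suppose that some pair has $|s_p-s_q|>4\delta$. Then $|t_p-t_q|\le2\delta$. Every point of $G$ differs from $p$ or from $q$ by more than $2\delta$ in $s$, so its $t$-coordinate is within $2\delta$ of $t_p$ or $t_q$. In all cases, therefore, one of $s,t$ varies by at most $6\delta$ on $G$. By symmetry we assume that it is $s$. Then $A_p(q)\le8\delta$ for all $p,q\in G$.

*Grouping.* Put $y=(t,w)$. The function $A_p$ has the form required in Lemma 1, with $g_p=(a_p,\ \xi_p-a_p\zeta_p)$ and $R=2$. Define

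$$h(p)=\sup\{A_p(q):\ q\in G,\ A_p(q)\ge\|y_q-y_p\|^2\}\in[0,8\delta].$$

Then $A_p(q)\le h(p)+\|y_q-y_p\|^2$ for all $q\in G$. By Lemma 1, the points with $h(p)=0$ form a null set. For each $h=2^{-k}<16\delta$, the same lemma divides the points with $h/2<h(p)\le h$ into $O(h^{-(n-1)/2})$ groups satisfying (5). The implied constant depends only on $n$.

*Each group is a smaller cell.* Fix a group and a point $p_0$ in it. Choose $q\in G$ with

$$h/2<A_{p_0}(q)\le h,\qquad\|y_q-y_{p_0}\|\le\sqrt h.$$

For every $p$ in the group,

$$A_p(q)=A_{p_0}(q)+A_p(p_0)-(g_p-g_{p_0})\cdot(y_q-y_{p_0}),$$

so (5) gives $0<A_p(q)\le2h$. In particular $q\notin P_p$, and hence $p\preceq q$. Moreover, (6) gives $B_p(q)\le0$.

Put $\sigma=-S_q(p)\ge0$, $\tau=-T_q(p)\ge0$ and $D=\max\{\sigma,\tau\}$. We have $\|w_q-w_p\|\le2\sqrt h$ and

$$S_p(q)=\sigma+(\xi_q-\xi_p)\cdot(w_q-w_p),\qquad T_p(q)=\tau+(\zeta_q-\zeta_p)\cdot(w_q-w_p).$$

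By (7), both inner products are at most $e=2\delta\sqrt h\,D^{1/3}$ in absolute value. The inequalities $A_p(q)\le2h$ and $B_p(q)\le0$ now yield

$$\sigma\le2h+\delta D+2e,\qquad\tau\le\delta D+2e.$$

Thus $D\le4h+8\delta\sqrt h\,D^{1/3}$. Either $D\le8h$ or $D^{2/3}\le16\delta\sqrt h$, and in both cases $D\le8h^{3/4}$.

Consequently, every $p$ in the group satisfies $-8h^{3/4}\le S_q(p)\le0$ and $\|\xi_q-\xi_p\|\le2\delta h^{1/4}$. For two points $p,\bar p$ of the group,

$$|S_p(\bar p)|=|S_q(\bar p)-S_q(p)+(\xi_q-\xi_p)\cdot(w_{\bar p}-w_p)|\le9h^{3/4}.$$

The same bound holds for $|T_p(\bar p)|$. Hence the group is a cell of size $3h^{1/4}$. Summing over all groups and all $h=2^{-k}<16\delta$, we obtain

$$\sum_i\varphi_i^{2(n+1)\gamma}=O\Big(\sum_h h^{-(n-1)/2}\,h^{(n+1)\gamma/2}\Big)=O(\delta^{\eta/2}).$$

The implied constant depends only on $n$ and $\gamma$, so the sum is at most $1/2$ for small $\delta$. □

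**Theorem 7.** *Every unresolved subset of $\mathbb R^n$ is $\gamma$-null for every $\gamma>(n-1)/(n+1)$.*

**Proof:** By Corollary 2 and Lemmas 3–5, it suffices to treat one set $Y$ from Lemma 5. Apply Lemma 6 to $Y$, then to all resulting cells, and so on. After $k$ rounds, $Y$ is covered by a null set and by countably many convex sets whose volumes have $\gamma$th powers summing to $O(2^{-k})$. Since $k$ is arbitrary, $Y$ is null. □

### 3.4. A finite form of the covering theorem

**Theorem 8.** *For every $c>0$ there is a positive integer $M=M(n,\gamma,c)$ with the following property. Let $E\subset Y$ be finite subsets of the closed unit ball of $\mathbb R^n$, with every point of $Y$ within distance $1/M$ of $E$. Let arbitrary real values be given on $E$. Then the points of $Y$ not excluded by $E$ can be covered by at most $M$ convex sets $C_i$ with $\sum_i\operatorname{vol}(C_i)^\gamma\le c$.*

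**Proof:** Suppose that every $M$ admits a counterexample $E_M\subset Y_M$. Let $Z_M\ne\emptyset$ be its set of points that are not excluded, and let $L_M(\cdot)$ be as in Definition 3. The nonempty compact subsets of the unit ball form a compact space in the Hausdorff metric. We take all limits along one fixed nonprincipal ultrafilter on the positive integers, and "most $M$" refers to this ultrafilter.

Let $Z=\lim Z_M$. For each $p\in Z$, choose $z_M(p)\in Z_M$ with limit $p$, and choose $e_M(p)\in E_M$ within $1/M$ of $z_M(p)$. Define

$$P_p=\lim\,\operatorname{conv}L_M(e_M(p)).$$

This set is compact and convex, and it contains $p$. For $p,q\in Z$, the sets $L_M(e_M(p))$ and $L_M(e_M(q))$ are nested. One of the two inclusions holds for most $M$ and passes to the limit. This proves (U1).

Suppose that $p\in\operatorname{int}\operatorname{conv}(P_p\cup\{q\})$. A convex set within Hausdorff distance $r$ of a set containing a ball of radius $3r$ contains the concentric ball of radius $r$. Hence, for most $M$,

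$$e_M(p)\in\operatorname{int}\operatorname{conv}\big(L_M(e_M(p))\cup\{z_M(q)\}\big).$$

Then $z_M(q)$ is excluded, a contradiction. This proves (U2).

By Theorem 7 and compactness, $Z$ is covered by finitely many open convex sets $C_i$ with $\sum_i\operatorname{vol}(C_i)^\gamma\le c$. Their union contains $Z_M$ for most $M$, including some $M$ larger than the number of sets. This contradicts the choice of $Z_M$. □

## 4. Solution algorithm

Fix $\gamma>(n-1)/(n+1)$. Then $\gamma>(j-1)/(j+1)$ for $1\le j\le n$, so Theorem 8 applies in each of these dimensions. Let $\omega_j$ be the volume of a ball of radius $1/j$ in $\mathbb R^j$, and put $M_j=M(j,\gamma,\omega_j^\gamma/2)$. The following procedure is first called with $Y=X$. When all calls have ended, the best evaluated point is returned.

**Algorithm 1** (Search of a nonempty set $Y\subset X$)

1. *Let $j$ be the dimension of the affine hull of $Y$. If $j=0$, evaluate $f$ at the point of $Y$ and end this call.*
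2. *Identify the affine hull with $\mathbb R^j$ by an affine map under which $\operatorname{conv}Y$ lies in the unit ball and contains a ball of radius $1/j$.*
3. *Choose a maximal set $E\subset Y$ whose points are more than $1/M_j$ apart. Evaluate $f$ on $E$.*
4. *Delete from $Y$ all points excluded by $E$, with interiors taken in $\mathbb R^j$.*
5. *Partition the remaining points into at most $M_j$ nonempty sets $Y_i$ such that*
$$\sum_{i:\ \dim\operatorname{aff}Y_i=j}\operatorname{Vol}(Y_i)^\gamma\le\tfrac12V^\gamma,\tag{8}$$
*where $V$ is the normalized volume of $Y$ before Step 4.*
6. *Call the procedure for each $Y_i$.*

We justify the steps before counting evaluations.

The map in Step 2 exists by John's ellipsoid theorem. In Step 3, every point of $Y$ is within $1/M_j$ of $E$ by maximality, and a volume comparison gives $|E|\le(2M_j+1)^j$.

Step 4 uses only comparisons, and it is the only step that relies on Assumption 2. Suppose that (2) holds. Then $p+\lambda(p-y)\in\operatorname{conv}(L(p)\cup\{y\})$ for some $\lambda>0$. Hence $p$ is a convex combination of $y$ and points of $L(p)$ in which $y$ has a weight $\mu>0$. Convexity gives

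$$f(p)\le\mu f(y)+(1-\mu)f(p),$$

so $f(y)\ge f(p)$. A deleted point is therefore no better than an evaluated one.

For Step 5, assign each remaining point to one set of the cover in Theorem 8. Affine maps preserve ratios of $j$-dimensional volumes, and $\operatorname{conv}Y$ has volume at least $\omega_j$ after Step 2. Thus a partition satisfying (8) exists. It can be found by enumeration, without evaluating $f$.

**Theorem 9.** *Under Assumptions 1 and 2, for every $\gamma>(n-1)/(n+1)$, Algorithm 1 finds a global minimizer of $(P)$ with at most $C(n,\gamma)\operatorname{Vol}(X)^\gamma$ evaluations, all at points of $X$. In particular, for fixed $n$ and $\varepsilon>0$, $O(K^{\alpha_n+\varepsilon})$ evaluations suffice.*

**Proof:** Each recursive call lowers the dimension or, by (8), lowers the positive integer $\operatorname{Vol}(Y)$. The algorithm therefore terminates. Every point of $X$ is eventually evaluated or deleted, so the best evaluated point is a global minimizer.

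Define an increasing sequence by $C_0=1$ and

$$C_j=2\,[\,(2M_j+1)^j+M_jC_{j-1}\,].$$

We show that a call of dimension $j$ and normalized volume $V$ costs at most $C_jV^\gamma$, by induction on $j$ and then on $V$. The case $j=0$ is clear. For $j\ge1$, each part of lower dimension costs at most $C_{j-1}V^\gamma$ by (1). By (8), the parts of dimension $j$ together cost at most $C_jV^\gamma/2$. The total is at most

$$(2M_j+1)^j+M_jC_{j-1}V^\gamma+\tfrac12C_jV^\gamma\le C_jV^\gamma.$$

For the last assertion, take $\gamma=(\alpha_n+\varepsilon)/n$ and apply (1). □

## 5. Worst-case problems

Let $n\ge2$, and let $Q$ be the convex hull of the integer points in the ball of radius $r$ about the origin. Bárány and Larman [2] proved that, for all sufficiently large $r$, the polytope $Q$ has at least $c_nr^{\alpha_n}$ vertices, where $c_n>0$ depends only on $n$.

Given a large $K$, put $r=\lfloor K/\sqrt n\rfloor$. Let $\Gamma$ be the set of vertices of $Q$ with nonnegative coordinates. Since $Q$ is invariant under sign changes of coordinates, $|\Gamma|\ge2^{-n}c_nr^{\alpha_n}$. Fix $x^*\in\Gamma$, and put

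$$X=\{x\in\mathbb Z^n:\ z\le x\le(r,\dots,r)\text{ for some }z\in\Gamma\}.$$

This set has diameter at most $K$, and it is strictly pathwise connected by Example 1.

Suppose that $z\in\Gamma$, $x\in Q$ and $z\le x$. The box $[-x,x]$ lies in $Q$ and contains $z$. As $z$ is a vertex of $Q$, it is a vertex of this box, and so $z=x$. It follows that $X\cap Q=\Gamma$ and that no two points of $\Gamma$ are at distance one.

Each $z\in\Gamma$ is a vertex, so there is an affine function $\ell_z$ that is at most $-1$ on $\Gamma\setminus\{z\}$ and has a prescribed value at $z$. We prescribe $\ell_{x^*}(x^*)=0$, and $\ell_z(z)=1$ for $z\ne x^*$. Let $d(x)=C\operatorname{dist}(x,Q)-1$, with $C>0$ so large that $d\ge1$ on $X\setminus\Gamma$.

**Problem 1.** Minimize over $X$ an unknown member of the following family of convex functions on $\mathbb R^n$:

$$f_*=\max\Big\{d,\ \max_{u\in\Gamma}\ell_u\Big\},\qquad f_z=\max\Big\{d,\ \max_{u\in\Gamma\setminus\{z\}}\ell_u\Big\}\quad(z\in\Gamma\setminus\{x^*\}).$$

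The function $f_*$ equals $0$ at $x^*$ and is at least $1$ elsewhere on $X$. The function $f_z$ equals $0$ at $x^*$, equals $-1$ at $z$, and is at least $1$ elsewhere on $X$. Thus $x^*$ is a strict local minimizer of every member, and $z$ is the only better feasible point for $f_z$.

For the lower bound we allow a stronger kind of query. Fix an order of the terms $d$ and $\ell_u$, and fix a subgradient of each term at each point. A query at any $x\in\mathbb R^n$ returns the objective value and the subgradient of the first term that attains the maximum.

**Theorem 10.** *Let $n\ge2$ be fixed, and let $J=|\Gamma|-1=\Omega(K^{\alpha_n})$. The following hold for Problem 1, even with these stronger queries.*

1. *A deterministic method that solves every member of the family makes at least $J$ queries on $f_*$.*
2. *For every randomized method making at most $m$ queries, there is a $z$ such that, on $f_z$, it returns a feasible point better than $x^*$ with probability at most $(m+1)/J$.*

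**Proof:** The answers for $f_*$ and $f_z$ at a point $x$ agree unless $\ell_z$ is the first term attaining the maximum in $f_*(x)$. Each query therefore distinguishes $f_*$ from at most one $f_z$.

If a deterministic method makes fewer than $J$ queries on $f_*$, its run is identical on some $f_z$. These two functions have different unique minimizers over $X$, so the method fails on one of them. This proves part 1.

For part 2, fix the random choices and run the method on $f_*$. The run on $f_z$ is different for at most $m$ values of $z$. Among the other values, at most one equals the returned point. For uniformly random $z$, the success probability is therefore at most $(m+1)/J$. Averaging over the random choices proves the assertion. □

Theorems 9 and 10 together give the following.

**Corollary 11.** *For fixed $n\ge2$, the worst-case number of evaluations needed to solve $(P)$ under Assumptions 1 and 2 is $K^{\alpha_n+o(1)}$ as $K\to\infty$. The exponent is unchanged if the domain must be strictly pathwise connected. It is also unchanged if subgradients, queries outside $X$, and randomization with success probability $2/3$ are allowed.*

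We return to the method of [8]. Its global search moves only away from the current local minimizer. Each search path therefore has at most $nK$ steps and costs $O(K)$ evaluations. With $2n$ initial points and a bounded number of parameter values, the whole search costs $O(K)$ evaluations. For $n\ge3$ we have $\alpha_n\ge3/2$, so for large $K$ this search misses the better point on some member of Problem 1. By Theorem 10, no other filled function or direction rule can avoid this within the same budget.

## 6. Conclusions

In fixed dimension $n\ge2$, a reliable stopping condition on strictly pathwise connected domains costs $\Omega(K^{n(n-1)/(n+1)})$ evaluations in the worst case, even for convex objectives. For such objectives the exponent is sharp, and comparisons at feasible points attain it on every known finite domain.

The two bounds still differ by a factor $K^\varepsilon$. The constant in Theorem 9 comes from a compactness argument, and we make no claim about the running time of Algorithm 1. It remains open whether $K^\varepsilon$ can be replaced by a constant or by a power of $\log K$.
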